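# When can quantum theory simplify an input-output process? An exact criterion in two classes, and undecidability in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model of an input-output process can have lower memory entropy than the ε-transducer, the optimal classical predictor. Thompson, Garner, Vedral and Gu proposed a one-step test for this advantage. Here we show that their test, although sufficient, is not necessary, and we determine how far it can be repaired. We give an exact polynomial-time criterion for two classes of finite transducers. In the first, no input both merges one pair of states and carries another pair forward with identical output statistics. In the second, every constant input visits all states. For general finite transducers, it is undecidable whether some quantum model has an advantage on some stationary, non-adaptive input process. For uniformly random inputs the question is NP-hard. Both hardness results allow mixed, history-dependent and infinite-dimensional memories. Whether there is an advantage with one pure state per causal state is complete for the existential theory of the reals.

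---

A device that imitates a reactive system must remember something about its earlier inputs and outputs. Among classical predictive models, the ε-transducer remembers least [1]. A quantum device can sometimes do better, by storing different pasts in non-orthogonal states [2]. For which systems is this possible?

Thompson, Garner, Vedral and Gu [3] proposed an answer. Their main theorem says that an advantage exists exactly when the ε-transducer is *step-wise inefficient*, meaning that it has two states which every input can merge. Elliott et al. [4] later gave a more efficient encoding, and stated that it gains whenever two states cannot be told apart with certainty. A condition of the same kind underlies recent work on the energy cost of agents [5].

Here we show that neither condition characterizes the memory advantage. The first misses some advantages, and the second predicts some that no model attains. We construct quantum transducers that yield an exact criterion in two broad classes. We then prove that a single input outside the first class makes the question undecidable.

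## Framework

We work in the setting of [1,3]. Inputs $x\in\mathcal X$ and outputs $y\in\mathcal Y$ come from finite alphabets. Two pasts have the same *causal state* if no future inputs give them different output statistics. We assume there are $n<\infty$ causal states. In state $i$, on input $x$, the ε-transducer emits $y$ with probability $P_i(y|x)$ and moves to state $\lambda_{xy}(i)$.

An *input process* $X$ is a stationary random sequence of inputs, drawn without reference to the outputs. It gives the causal states probabilities $p_i$, with entropy $C_X=-\sum_ip_i\ln p_i$. It is *non-pathological* if every $p_i>0$, and we assume that at least one such process exists. We write $U$ for independent uniform inputs.

**Quantum Models.** A *model* assigns to each past $z$, measurably, a density operator $\aleph(z)$ on a separable Hilbert space. For each input $x$ it has a quantum instrument $\{\mathcal M_{xy}\}_y$ such that
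$$\mathcal M_{xy}(\aleph(z))=P_i(y|x)\,\aleph(zxy)$$
whenever $z$ has causal state $i$. Its cost $Q_X$ is the von Neumann entropy of $\rho_X=\mathbb E\,\aleph(z)$. It has an *advantage* on $X$ if $Q_X<C_X$. We call it *canonical* if it uses one pure state $|\sigma_i\rangle$ for each causal state.

**Earlier Criteria.** A *pair* consists of two distinct states. Input $x$ *merges* $\{i,j\}$ if some output $y$ is possible from both states and $\lambda_{xy}(i)=\lambda_{xy}(j)$. The theorem of [3] asserts that four statements are equivalent.

- (I) The memory states constructed in [3] are mutually orthogonal.
- (II) Every pair has an input that does not merge it.
- (III) For every pair, some adaptive input strategy produces future output distributions at total variation distance $1$.
- (IV) Every model has $Q_X\ge C_X$ for every input process $X$.

**Example.** The perturbed coin of [3] has two buttons. Each turns a coin over with some probability in $(0,1)$, not $1/2$ for both, and then displays it. A qubit model has an advantage for this process [3].

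Add a third button that leaves the coin alone and displays a blank. (A coin never yet displayed is taken to show tails.) This button does not merge the two states, so (II) holds. Yet the qubit model still works, by doing nothing when the new button is pressed. Hence (IV) fails. The gap in [3] is in its step B, which assumes that the chosen inputs eventually reveal the state.

**Shelters.** The example shows that a merger can be postponed. Call $x$ *silent* on $\{i,j\}$ if it does not merge the pair and $P_i(\cdot|x)=P_j(\cdot|x)$. The *successors* of the pair are the sets $\{\lambda_{xy}(i),\lambda_{xy}(j)\}$, for outputs $y$ possible from both states.

A *shelter* is a non-empty set $W$ of pairs such that, for every pair in $W$ and every input, one of the following holds:

- the input merges the pair; or
- the input is silent on the pair, and all successors lie in $W$.

An input is *hybrid* if it merges one pair and is silent on another.

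## Results

We establish three results. The formal statements and proofs are in the Methods. In algorithmic statements, all probabilities are rational.

1. *Exact criterion.* Suppose that no input is hybrid, or that every constant input is non-pathological. Then (III), (IV) and the absence of a shelter are equivalent, and can be tested in polynomial time. In the first class, a shelter yields one canonical model with an advantage on every non-pathological input process.
2. *Undecidability.* Statement (IV) is undecidable, even for transducers with exactly one hybrid input.
3. *Hardness for fixed input.* Deciding whether some model has an advantage on $U$ is NP-hard. Deciding whether a canonical model with non-orthogonal states exists is complete for $\exists\mathbb R$, the existential theory of the reals.

The *exact criterion* recovers the theorem of [3] when no input is silent on any pair. It also covers all two-state transducers, and all transducers in which each input either never merges or has an output that determines the next state. Efficient tests for perfect adaptive discrimination are already known for Markov decision processes [6,7]. The new part is the construction of a simpler quantum model when such a test fails.

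*Undecidability* comes from a three-state mechanism, in which overlap between memory states forces the model to remember an otherwise useless output bit. Whether the overlap pays for that bit depends on how often the three states occur. We control these frequencies with a probabilistic automaton and apply the theorem of Condon and Lipton [8–10]. Elkouss and Pérez-García used undecidability for such automata to show that channel capacities can be uncomputable [11]. Our main task is an entropy lower bound that holds for every quantum model.

*Hardness for fixed input* shows that a difficulty remains when no input process has to be found. We encode equations in the phases of triple products of overlaps, known as Bargmann invariants [12]. Stark proved NP-hardness of a different problem, minimizing the dimension of a quantum model of measurement data [13].

**Example Revisited.** The two states of the three-button coin form a shelter, and no input is hybrid. Our construction therefore gives an advantage. The encoding of [4] does not. Its Eq. (7) gives $c_3=c_1c_2c_3$ for the overlaps assigned to the three buttons. Since $c_1c_2<1$, the total overlap $c_1c_2c_3$ is zero.

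**Future Directions.** We do not know whether the existence of an advantage on $U$ is decidable for unrestricted models. Our hardness results concern the existence of an advantage, and leave open the cost of approximating its size. The undecidability proof also uses the fact that input processes do not react to outputs.

## Discussion

No computable condition can replace (II) in the theorem of [3]. Without hybrid inputs a polynomial-time condition does so, and one hybrid input is enough to rule out every algorithm.

Our examples also bear on later work. In one of them (IV) holds although (III) fails. In another, a history-dependent model has an advantage although every canonical model has orthogonal states. Thus the reduction to canonical models in [3,4] is not valid in general. Neither is the assertion in [4,5] that an imperfectly distinguishable pair can always be given non-orthogonal canonical states. We make no claim about the work costs studied in [5].

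## Methods

**Definitions.** For a model, let $V_i$ be the closed span of the supports of all memory states with causal state $i$. Let $\Pi_i$ project onto $V_i$. Given $X$, write $\rho_X=\sum_ip_i\rho_i$, where $\rho_i$ is the average memory state conditional on $i$.

If an output event is impossible in state $j$, its measurement operator $E$ satisfies $E\le I-\Pi_j$. In particular, $V_i\perp V_j$ whenever some input gives $i$ and $j$ disjoint sets of outputs.

For unit vectors with Gram matrix $G_{ij}=\langle\sigma_i|\sigma_j\rangle$ and positive weights $p_i$, put $\Gamma_{ij}=\sqrt{p_ip_j}\,G_{ij}$. This matrix has the same non-zero spectrum as the mixture of the vectors. The standard bound $D(\rho\|\tau)\le\ln\operatorname{Tr}\rho^2\tau^{-1}$ on relative entropy gives
$$H(p)-S\Big(\sum_ip_i|\sigma_i\rangle\langle\sigma_i|\Big)=D(\Gamma\|\operatorname{diag}p)\le n\max_{i\ne j}|G_{ij}|^2.\tag{1}$$
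So a canonical model has an advantage on a non-pathological $X$ exactly when $G\neq I$.

The next lemma is known; see [14] and Eq. (4) of [4].

**Lemma 1.** *Unit vectors with Gram matrix $G$ form a canonical model if and only if, for each $x$, there are positive semidefinite matrices $J^y$ with*
$$J^y_{ii}=P_i(y|x),\qquad G_{ij}=\sum_yJ^y_{ij}\,G_{\lambda_{xy}(i)\lambda_{xy}(j)}.\tag{2}$$
*Terms with an impossible output are omitted.*

*Proof.* An isometric dilation of the instrument must send $|\sigma_i\rangle$ to $\sum_y|y\rangle|\sigma_{\lambda_{xy}(i)}\rangle|v_i^y\rangle$, with $\|v_i^y\|^2=P_i(y|x)$. Take $J^y$ to be the Gram matrix of the $v_i^y$. Conversely, (2) says that this assignment preserves inner products, so it defines an isometry on the span of the $\sigma_i$. ∎

**Proof of the Exact Criterion.** View a shelter as a graph whose edges are its pairs. Call it *regular* if, for each input and each connected component, one of the following holds:

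- the input merges every edge of the component; or
- the input is silent on every edge, and each possible output maps the component isomorphically onto a component.

Let $\mu$ be the least positive transition probability.

**Lemma 2.** *If a regular shelter has adjacency matrix $F$, then $G=I+(\mu/n)F$ is positive definite and satisfies (2). This holds even if some states of the machine are statistically equivalent.*

*Proof.* The matrix $G$ is strictly diagonally dominant. Fix $x$. Give each $J^y$ the required diagonal, and make it zero between states that are not in a common component.

On a component whose edges are merged, choose one merging output for each edge. Put $\mu/n$ in the two corresponding entries of that $J^y$, and zero in the other off-diagonal entries. These blocks are diagonally dominant and satisfy (2).

On a silent component all states share an output law $P(y|x)$. Set every entry of the block of $J^y$ equal to $P(y|x)$. This block is positive semidefinite, and (2) follows from the isomorphisms. ∎

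A step-wise inefficient pair is a regular shelter on its own. Lemma 2 therefore contains the sufficiency result of [3].

**Theorem 1.** *For a finite ε-transducer the following hold.*

**A.** *(III) holds if and only if there is no shelter. For rational probabilities this is decidable in polynomial time.*

**B.** *(III) implies (IV).*

**C.** *If there is a shelter and no input is hybrid, one canonical model has an advantage on every non-pathological input process.*

**D.** *If there is a shelter and every constant input is non-pathological, a finite-dimensional model has an advantage on one of these constant inputs.*

*Proof of A.* The overlap of two distributions is $\sum\sqrt{PP'}$. We claim that, for a pair in a shelter, the overlap of the first $L$ outputs is at least $\mu$ under every strategy. If the first input merges the pair, the merging output alone contributes at least $\mu$. If it is silent, the overlap is an average of overlaps of length $L-1$ for pairs in the shelter, and induction applies. Hence the total variation distance is at most $\sqrt{1-\mu^2}$, and (III) fails.

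For the converse, start with all pairs. Repeatedly delete a pair if it has a non-merging input that either is not silent or has a previously deleted successor. Record that input. This takes polynomial time. No pair of a shelter is ever deleted, and a non-empty remainder is a shelter.

Suppose that every pair is deleted. The strategy tracks the two candidate states and always applies their recorded input. Let $K_{ee'}$ be the sum of $\sqrt{P_i(y|x)P_j(y|x)}$ over the outputs that take $e=\{i,j\}$ to $e'$ under that input. Every row of $K$ sums to at most $1$, and to less than $1$ if the input is not silent. From any pair, positive entries lead through earlier-deleted pairs to a row of the latter kind. Thus $K^L\to0$. The overlaps of length $L$ are the row sums of $K^L$, so (III) holds.

*Proof of B.* This is the data-processing argument of [3], applied to individual pasts. By (III), memory states of pasts in different causal states have trace distance $1$. The $V_i$ are therefore orthogonal, and $Q_X=C_X+\sum_ip_iS(\rho_i)\ge C_X$.

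*Proof of C.* Keep only those components of the shelter that have the largest number of edges. An input that is never silent merges all their edges.

Any other input merges no pair at all, since it is not hybrid. It is therefore silent on every edge, and each possible output maps a kept component injectively into a component of the shelter. By maximality this map is onto the edges of that component, so it is an isomorphism onto a kept component. The kept components thus form a regular shelter. Apply Lemmas 1 and 2 and Eq. (1).

*Proof of D.* Some input $x_*$ merges some pair $\{i,j\}$ of the shelter $W$. Otherwise, induction on word length would make the two states of each pair in $W$ statistically equivalent.

Enlarge the machine by attaching a label $\ell\in W\cup\{\varnothing,\star\}$ to the state $k$, with $k\in\ell$ whenever $\ell\in W$. The state evolves as before, and the label evolves as follows.

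- The label $\varnothing$ never changes.
- A label in $W$ becomes $\varnothing$ if the input merges it. Otherwise it becomes its successor.
- The label $\star$ is kept on input $x_*$. On other inputs it is updated like $\{i,j\}$ if $k\in\{i,j\}$, and becomes $\varnothing$ otherwise.

Pair the two states that carry each label in $W$, and pair $(i,\star)$ with $(j,\star)$. These pairs form a shelter of the enlarged machine. They are disjoint, so the shelter is regular. Lemmas 1 and 2 supply memory states and instruments.

Give the label $\star$ to pasts whose inputs all equal $x_*$. Label their finite continuations by the update rule, and give all other pasts the label $\varnothing$. This defines a model. Under the constant input $x_*$, only the $n$ states $(k,\star)$ occur, and two of them overlap. Equation (1) gives an advantage. ∎

**Proof of Undecidability.** A probabilistic automaton has a finite state set $R$, a start state, a set of accepting states, and a rational stochastic matrix for each letter of an alphabet $\Sigma$. Let $\alpha(u)$ be the probability that it accepts the word $u$. We use the following theorem of Condon and Lipton [8]; full proofs appear in [9] and in Section 4 of [10].

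> For each fixed $\epsilon\in(0,1/2)$, no algorithm distinguishes automata with $\alpha(u)>1-\epsilon$ for some $u$ from automata with $\alpha(u)\le\epsilon$ for all $u$.

We may assume that every state is reachable and that some state is accepting.

**Theorem 2.** *There is a constant $\epsilon>0$ for which the following holds. From any such automaton one can compute a rational ε-transducer with these properties.*

**A.** *It has exactly one hybrid input, satisfies (II), and violates (III).*

**B.** *If $\alpha(u)>1-\epsilon$ for some $u$, a finite-dimensional model has an advantage on a non-pathological input process.*

**C.** *If $\alpha(u)\le1/200$ for all $u$, then (IV) holds.*

*Consequently (IV) is undecidable.*

The states are $R\cup\{w,\bot,0,1,2\}$, and the inputs are $\Sigma\cup\{s,t\}$. Each state has a random *report*. State $0$ reports $1'$ or $2'$ with equal probability. State $y\in\{1,2\}$ reports $y'$ with probability $1/50$, and its own name otherwise. Every other state reports its own name. The transitions are as follows.

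- On input $t$, every state outputs its report and moves to the start state.
- On a letter of $\Sigma$, a state in $R$ moves as in the automaton and outputs its new state. Any other state outputs its report and moves to $\bot$.
- On input $s$:
  - A state in $R$ outputs its name. It moves to $w$ if it is accepting, and to $0$ otherwise.
  - State $w$ moves to a uniform $k\in\{0,1,2\}$ and outputs $(w,k)$.
  - States $0,1,2$ output a uniform $y\in\{1,2\}$. State $0$ stays where it is, while states $1$ and $2$ move to $y$.
  - State $\bot$ outputs its name and stays where it is.

Assign pasts containing no $t$ to $\bot$. Every past then determines its state, and we obtain a causal, stationary process for all input sequences. All states are reachable and their reports have distinct laws, so they are exactly the causal states.

*Proof of A.* For inputs other than $s$, the output determines the next state, so these inputs are never silent. They merge $\{0,1\}$ and $\{0,2\}$. Input $s$ merges $\{1,2\}$. It is silent on $\{0,1\}$ and $\{0,2\}$, with successors among these two pairs. Thus $s$ is the only hybrid input, and the two pairs form a shelter. Since $s$ merges neither of them and $t$ merges no other pair, (II) holds.

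*Proof of B.* Store the states other than $0,1,2$ as orthonormal vectors. On an orthogonal sector use two qubits. Choose unit vectors with $\langle\phi_0|\phi_1\rangle=1/10$. Store state $y\in\{1,2\}$ as $|\phi_1\rangle|y\rangle$, and state $0$ as $|\phi_0\rangle|l\rangle$. Here $l=1$ on entering state $0$, and afterwards $l$ is the latest output.

Each instrument first measures whether the memory is in this sector. Outside it, the instrument acts classically. Inside it, input $s$ replaces the second qubit by $|y\rangle$ for a fresh uniform output $y$. To produce a report, measure the second qubit to obtain $l$, apply
$$|\phi_0\rangle\mapsto\frac{|1'\rangle+|2'\rangle}{\sqrt2},\qquad|\phi_1\rangle\mapsto\frac{|l'\rangle+7|l\rangle}{\sqrt{50}},$$
and measure again. This map is an isometry, because the two images have overlap $1/10$.

Let $X$ repeat the word $tuss$, of length $L$, with a uniformly random offset. Write $\alpha=\alpha(u)$, and let $[\phi,l]$ be the projector onto $|\phi\rangle|l\rangle$. The two-qubit block of $L\rho_X$ is
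$$\frac\alpha3\big([\phi_0,1]+[\phi_1,1]+[\phi_1,2]\big)+\frac{1-\alpha}2\big(3[\phi_0,1]+[\phi_0,2]\big).$$
Its classical counterpart is $\operatorname{diag}(\alpha/3+2(1-\alpha),\,\alpha/3,\,\alpha/3)$, which has the same trace. All other blocks agree. The terms in $\ln L$ therefore cancel, and $L(C_X-Q_X)$ is a continuous function of $\alpha$ alone.

By (1), this function is positive at $\alpha=1$. It is therefore positive on $[1-\epsilon,1]$ for an absolute constant $\epsilon$, which we take to be at most $1/200$. Mixing the law of $X$ with a small multiple of the law of $U$ makes it non-pathological. By continuity, the advantage survives.

*Proof of C.* Fix any model and any $X$. States $1$ and $2$ occur only when the inputs end in $tus^k$, with $u\in\Sigma^*$ and $k\ge2$. Given such inputs, each has probability $\alpha(u)/3$. The last step went from $0$ to $0$ with probability at least $1-\alpha(u)$. Put
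$$b=p_1=p_2,\qquad e=\Pr(\text{state }0,\ \text{next input }s).$$
Stationarity gives $p_0\ge e\ge597b$.

The reports show that the $V_i$ are mutually orthogonal, except possibly for the pairs $\{0,1\}$ and $\{0,2\}$. If $b=0$, we are done. Otherwise set
$$A=p_0\rho_0,\qquad B=\rho_1+\rho_2,\qquad\Pi=\Pi_1+\Pi_2.$$
Then $B\le\Pi$. State $0$ never reports the names $1$ or $2$, so $\operatorname{Tr}B\Pi_0\le2/50$.

We will show that every non-zero projector $P$ of finite rank satisfies
$$\operatorname{Tr}P(A+bB)\le p_0+(\operatorname{rank}P-1)\,b.\tag{3}$$
By Ky Fan's principle, the spectrum of $A+bB$ is then majorized by $(p_0,b,b)$. The other blocks of $\rho_X$ are the $p_i\rho_i$. Schur concavity of entropy then gives $Q_X\ge C_X$.

Put $\nu=\operatorname{Tr}P(I-B)$ and $d=\operatorname{Tr}A(I-P)/e$. Inequality (3) says that $b(1-\nu)\le ed$. It suffices to prove $1-\nu\le500d$, and we may assume $\nu<1$ and $d<1$.

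*Step 1: state $0$ is stored close to one vector.* Let $\omega$ be the average memory state conditional on state $0$ and next input $s$. Put $\tau_y=2\mathcal M_{sy}(\omega)$ and $\tau=(\tau_1+\tau_2)/2$. All these states are supported on $V_0$. Clearly $e\omega\le A$. By stationarity, $e\tau$ is the contribution to $A$ from pasts whose last step went from $0$ to $0$, so $e\tau\le A$ as well. Hence
$$\operatorname{Tr}\omega(I-P)\le d,\qquad\operatorname{Tr}\tau(I-P)\le d.$$

Since $0\le B\le I$, the Hilbert–Schmidt norm satisfies
$$\|P\Pi_0\|_2\le\|P(I-B)\|_2+\|B\Pi_0\|_2\le\sqrt\nu+\tfrac15<\tfrac65.$$
Thus $\Pi_0P\Pi_0$ has trace less than $3/2$. Let $\sigma\in V_0$ be a unit eigenvector for its largest eigenvalue. All its other eigenvalues are at most $3/4$. It follows that
$$1-\langle\sigma|P|\sigma\rangle\le d,\qquad1-\langle\sigma|\omega|\sigma\rangle\le4d,\qquad1-\langle\sigma|\tau|\sigma\rangle\le4d.\tag{4}$$

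*Step 2: this vector has little overlap with states $1$ and $2$.* The operator $\sum_{y=1}^2\mathcal M_{sy}^*(\Pi_y)$ lies between $0$ and $I$. It has expectation $1$ in every memory state of causal state $1$ or $2$. It is therefore at least $\Pi$, and
$$\operatorname{Tr}\omega\Pi\le\tfrac12\operatorname{Tr}\tau_1\Pi_1+\tfrac12\operatorname{Tr}\tau_2\Pi_2.\tag{5}$$

For any state $\chi$ and projector $E$,
$$\Big|\sqrt{\operatorname{Tr}\chi E}-\|E\sigma\|\Big|\le\sqrt{2(1-\langle\sigma|\chi|\sigma\rangle)}.$$
Indeed, a purification of $\chi$ lies within this distance of a unit vector of the form $\sigma\otimes v$. Apply this estimate to both sides of (5), and use (4) and Minkowski's inequality. With $h=\|\Pi\sigma\|$, we get
$$h-\sqrt{8d}\le h/\sqrt2+\sqrt{8d}.$$
Hence $h\le20\sqrt d$.

*Step 3: conclusion.* By (4), the unit vector $\sigma'=P\sigma/\|P\sigma\|$ is within $\sqrt{2d}$ of $\sigma$. It lies in the range of $P$, so $\nu\ge\langle\sigma'|(I-B)|\sigma'\rangle$. Therefore
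$$1-\nu\le\|\Pi\sigma'\|^2\le(20+\sqrt2)^2d\le500d.$$
This proves (3). Parts B and C, with the Condon–Lipton theorem, give undecidability. ∎

The two examples in the Discussion follow. An automaton with $0<\sup_u\alpha(u)\le1/200$ gives a transducer that satisfies (IV) and violates (III). Next, for a canonical model, (5) holds with $\omega=\tau_y=|\sigma_0\rangle\langle\sigma_0|$. This forces $\Pi\sigma_0=0$, so all its memory states are orthogonal. The one-state automaton that always accepts thus gives a six-state transducer with an advantage but no canonical advantage.

**Proof of Hardness for Fixed Input.**

**Theorem 3.** *For finite ε-transducers with rational probabilities the following hold.*

**A.** *It is NP-hard to distinguish transducers for which one canonical model has an advantage on every non-pathological input process from those for which no model has an advantage on $U$. In the hard instances, $U$ is non-pathological.*

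**B.** *Deciding whether there is a canonical model with $G\ne I$ is $\exists\mathbb R$-complete.*

A *phase system* consists of indices $1,\dots,N$ and non-empty lists of ordered triples of distinct indices. A list may repeat a triple. Its unknown is a Hermitian matrix $F$ with zero diagonal and off-diagonal entries of modulus $1$. The *phase* of a triple is
$$\beta(j,k,l)=F_{jk}F_{kl}F_{lj}.$$
A *solution* makes the phases in each list sum to zero. An *approximate solution* makes each sum at most $1/100$ in modulus.

**Lemma 3.** *From a phase system one can construct, in polynomial time, a rational ε-transducer for which $U$ is non-pathological and:*

*(i) a canonical model with $G\ne I$ exists if and only if the system has a solution;*

*(ii) if any model has an advantage on $U$, the system has an approximate solution.*

*Proof.* The states are $1,\dots,N,o,a,b,\bot$. The *links* are the pairs within $\{1,\dots,N\}$, together with $\{o,a\}$ and $\{o,b\}$. We will choose a small rational $\eta>0$.

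One input is a *test*. From state $i$ it outputs $(\ell,k)$ and moves to $k$, where $k$ is an independent uniform state. The symbol $\ell$ equals each link containing $i$ with probability $\eta$, and equals $i$ otherwise.

Every other input is a *move*, given by a set $D$ of states and injections $f_1,\dots,f_m$ from $D$ to the states.

- A state $i\in D$ outputs a uniform $(y,d)\in\{1,\dots,m\}\times D$ and moves to $f_y(i)$.
- A state outside $D\cup\{\bot\}$ outputs $*$ and moves to $o$ with probability $1/2$. Otherwise it outputs a uniform $(y,d)$ and moves to $f_y(d)$.
- State $\bot$ outputs its name and stays where it is.

For each ordered pair of links, include a move with $m=1$ that maps the first link onto the second. For each list, include a move with $D=\{o,a,b\}$ in which $f_y$ maps $(o,a,b)$ to the $y$th triple.

Assign pasts without a test to $\bot$. The test has a different output law in each state, so these are the causal states. Under $U$, every $p_i\ge1/(n|\mathcal X|)$.

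*From a solution to a model.* Extend $F$ by $F_{oa}=F_{ob}=1$ and by zero on non-links. Put $G=I+cF$, with $c>0$ small. For every move there are numbers $\theta_i^y$ of modulus $1$ such that
$$G_{ij}=\frac1m\sum_y\bar\theta_i^y\theta_j^y\,G_{f_y(i)f_y(j)}\qquad(i,j\in D).\tag{6}$$
For a move between links this holds because the two overlaps have equal modulus. For a list whose $y$th triple is $(j,k,l)$, take
$$\theta_o^y=1,\qquad\theta_a^y=F_{kj},\qquad\theta_b^y=F_{lj}.\tag{7}$$
The entries $oa$ and $ob$ of (6) then hold term by term. The entry $ab$ is the equation of the list.

For $k\notin D\cup\{\bot\}$, solve $\sum_{d\in D}G_{id}\gamma_{dk}=G_{ik}$ for all $i\in D$. Then $\gamma_{dk}=O(c)$. For the output $(y,d)$ put
$$z_i=\frac{\theta_i^y}{\sqrt{m|D|}}\quad(i\in D),\qquad z_k=\theta_d^y\gamma_{dk}\sqrt{\frac{|D|}m},\qquad z_\bot=0.$$
Let $J^{(y,d)}$ have entries $\bar z_iz_j$, with its diagonal outside $D\cup\{\bot\}$ raised from $O(c^2)$ to $1/(2m|D|)$. This matrix is positive semidefinite. By (6), Eq. (2) holds whenever at least one index lies in $D$.

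Between distinct states outside $D\cup\{\bot\}$, a Hermitian discrepancy of size $O(c)$ remains. Put it in $J^*$, whose diagonal there is $1/2$. This matrix is positive semidefinite for small $c$. It completes (2), because $*$ sends all these states to $o$. State $\bot$ needs no off-diagonal entries.

For the test, put $J^{(\{i,j\},k)}_{ij}=G_{ij}/n$ for each link $\{i,j\}$. This is admissible when $c\le\eta$. Lemma 1 now gives the model.

*From an advantage to an approximate solution.* Suppose that $Q_U<C_U$. From here on, the constants in $O(\cdot)$ are bounded by fixed polynomials in the size of the phase system, independently of $\eta$ and of the model. Every smallness requirement below is met by an inverse-polynomial choice of $\eta$.

*Step 1: the memory states are nearly pure.* Let $\sigma_i$ be a top unit eigenvector of $\rho_i$, with eigenvalue $1-\delta_i$. Put
$$\delta=\sum_ip_i\delta_i,\qquad G_{ij}=\langle\sigma_i|\sigma_j\rangle,\qquad r=\max_{i\ne j}|G_{ij}|.$$
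The test identifies the state except with probability at most $n\eta$, and then it leaves two candidates. Holevo's bound gives
$$Q_U\ge\sum_ip_iS(\rho_i)+C_U-n\eta.$$
Since $S(\rho_i)\ge\delta_i$, we have $\delta<n\eta$. In particular, every $\delta_i\le1/2$.

The outcome $\ell=i$ has probability at least $1-n\eta$ in state $i$ and is impossible in the other states. Hence
$$\|\Pi_j\sigma_i\|^2\le2n\eta\quad(i\ne j),\qquad r^2\le2n\eta.\tag{8}$$

*Step 2: the impurity is $O(r^2)$.* Write $\rho_U=(1-\delta)\rho'+\delta\rho''$. Here $\rho'$ mixes the $\sigma_i$ with weights $p_i'=p_i(1-\delta_i)/(1-\delta)$, and $\rho''$ collects the remaining parts of the $\rho_i$.

Let $E$ project onto the span of the $\sigma_i$. Then $\sum_i|\sigma_i\rangle\langle\sigma_i|\ge(1-nr)E$. The remaining part of $\rho_i$ is supported on $V_i$ and is orthogonal to $\sigma_i$. So (8) gives
$$\operatorname{Tr}E\rho''\le\frac{2n^2\eta}{1-nr}\le\frac12.$$

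Put $q=1-\operatorname{Tr}E\rho''$, and let $h_2$ be the binary entropy. For the ensemble of $\rho'$ and $\rho''$, measuring $E$ yields mutual information
$$h_2(\delta q)-\delta h_2(q)\ge\tfrac\delta2\ln\tfrac1\delta-\delta.$$
Equation (1) gives $S(\rho')\ge H(p')-nr^2$. The lower bound on the $p_i$ gives
$$(1-\delta)H(p')\ge C_U-\delta\ln(n|\mathcal X|)-\delta.$$
Holevo's bound for this ensemble now yields
$$Q_U\ge C_U-nr^2+\delta\Big(\tfrac12\ln\tfrac1\delta-\ln(n|\mathcal X|)-2\Big),$$
where the last term is absent if $\delta=0$. For small $\eta$ the bracket is at least $1$. Therefore $r>0$ and $\delta<nr^2$.

*Step 3: Eq. (2) holds with small relative error.* Fix a move and dilate its instrument to an isometry. For $i\in D$, write the part of the image of $\sigma_i$ with output in $\{y\}\times D$ as
$$\sigma_{f_y(i)}\otimes v_i^y+\xi_i^y.$$
Here $\xi_i^y$ is orthogonal to every vector of the form $\sigma_{f_y(i)}\otimes v$, and $\sum_y\|v_i^y\|^2\le1$. No other outputs occur from $\sigma_i$.

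Under $U$ the next input is independent of the past. With $k=f_y(i)$, stationarity gives
$$p_k\rho_k\ge\frac{p_i(1-\delta_i)}{|\mathcal X|}\sum_d\mathcal M_{x,(y,d)}(|\sigma_i\rangle\langle\sigma_i|).$$
Thus the memory part of $\xi_i^y$ is supported on $V_k$, and $\|\xi_i^y\|^2=O(\delta)=O(r^2)$. The output law of $\rho_i$ also gives $\|v_i^y\|^2=1/m+O(\delta)$.

Take inner products and use (8). Since $f_y$ is injective, for distinct $i,j\in D$ we obtain
$$G_{ij}=\sum_yG_{f_y(i)f_y(j)}\langle v_i^y|v_j^y\rangle+O(\sqrt\eta\,r).\tag{9}$$

*Step 4: reading off the phases.* The test forces $G_{ij}=0$ on non-links. Applied to the moves between links, (9) shows that $|G_{ij}|=r(1-O(\sqrt\eta))$ on every link. Let $F_{ij}=G_{ij}/|G_{ij}|$ on links, and choose the phases of $\sigma_a$ and $\sigma_b$ so that $F_{oa}=F_{ob}=1$.

For a list, define $\theta$ by (7), put $u_i^y=\bar\theta_i^yv_i^y$, and let $\beta_y$ be the phase of its $y$th triple. Dividing (9) by $r$ gives
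$$\sum_y\langle u_o^y|u_i^y\rangle=1+O(\sqrt\eta)\quad(i=a,b),\qquad\sum_y\beta_y\langle u_a^y|u_b^y\rangle=O(\sqrt\eta).$$
Each vector $\bigoplus_yu_i^y$ has norm at most $1$. The first equations therefore put the vectors for $a$ and $b$ within $O(\eta^{1/4})$ of the vector for $o$. Since $\|u_o^y\|^2=1/m+O(\delta)$, the last equation gives $\sum_y\beta_y=O(\eta^{1/4})$. For small $\eta$ this is at most $1/100$ in modulus, which proves (ii).

For a canonical model with $G\ne I$, we have $\delta=0$ and $r>0$. All the $\xi_i^y$ vanish, and so does every error term in Steps 3 and 4. Then $F$ is an exact solution, which completes (i). ∎

*Proof of A.* We reduce from positive one-in-three satisfiability, which is NP-complete [15]. Each clause lists three variables, exactly one of which must be true.

Reversing a triple conjugates its phase. Given a triple $T$, take a triple $T'$ on fresh indices and impose the lists $(T,T')$ and $(T^{\rm rev},T')$. In a solution these force $\beta(T)=\pm1$, and either sign is allowed. In an approximate solution they force $\beta(T)$ to lie within $1/50$ of $\pm1$.

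Impose these lists on disjoint triples $T_v$, one for each variable, and on a reference triple $T_*$. For each clause $\{u,v,w\}$, impose the list $(T_*,T_u,T_v,T_w)$. Four signs sum to zero exactly when precisely one of the last three agrees with the first. So a satisfying assignment gives a solution, with truth meaning agreement with $T_*$.

Conversely, round an approximate solution to signs. Each clause sum is then an integer of modulus at most $1/100+4/50$, so it is zero. This gives a satisfying assignment. Lemma 3 and Eq. (1) finish the reduction.

*Proof of B.* Membership in $\exists\mathbb R$ follows from Lemma 1, on writing each positive semidefinite matrix as $Z^\dagger Z$.

For hardness we use Theorem 7 of [16]. It states that solving a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$, with all variables in $[1/2,2]$, is $\exists\mathbb R$-complete.

Force a reference triple $T_*$ to have real phase, as above. Replacing $F$ by $-F$ negates every phase and preserves solutions, so we may assume $\beta(T_*)=1$.

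A list $(T,T')$ with a fresh $T'$ produces the negative of a phase. Two such lists with the same $T'$ make two phases equal. For four fresh indices,
$$\beta(j,k,l)=\beta(i,j,k)\,\beta(i,k,l)\,\beta(i,l,j),$$
and the three factors can be chosen independently. Equating them with $\beta(T)$, $\beta(T')$ and $\beta(T_*)$ produces the product of two phases.

Represent each real variable as $\frac54+\frac38(\beta+\bar\beta)$, where $\beta$ is the phase of its own fresh triple. This expression ranges over exactly $[1/2,2]$. After multiplication by $64$, each equation says that a bounded number of signed monomials, of degree at most two in these phases and their conjugates, sum to zero. Each signed monomial is the phase of a triple constructed above, so each equation is a list. Lemma 3(i) completes the proof. ∎
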